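# Minimax rates in curve estimation under directional moment bounds

Claude

*Autonomous unpublished manuscript*

We estimate the image of an arc $g$ in $\mathbb R^d$, of length at most $1$ and reach at least $r\in[0,1]$, from $n$ independent observations $X_i=g(U_i)+\xi_i$. The law of $U_i$ is at least $c\in(0,1)$ times the uniform law. The noise may depend on $U_i$ in any way. We only assume that its one-dimensional projections have $L^q$ norm at most $\sigma$, for some $q\ge1$, so its Euclidean norm may far exceed the size of the curve.

We determine the minimax Hausdorff error at confidence $1-1/n$, whenever it is below a constant, jointly in $n,d,\sigma,r$ and up to factors depending only on $q$ and $c$. The reach does not affect the rate in fixed dimension, but it does in high dimension. For $q=2$, small $\sigma$, $d\ge\sigma^{-1/2}$ and $n\to\infty$, the error has order $\sigma^{2/3}+\min(\sigma^{1/2},\sigma^2/r^3)$. The estimator uses $c$ and $r$, but neither $\sigma$ nor $q$. We make no claim about its computational cost. The method also gives minimax rates for compact supports satisfying a lower mass bound, and for closed $C^2$ manifolds with fixed, sufficiently small lower bounds on reach and mass.

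Keywords – Curve estimation, high dimension, minimax rates, weak moments, reach.

2020 Mathematics Subject Classification: 62G05, 62C20

## 1 Introduction

### 1.1 A first look at the results

We observe independent random vectors

$$X_i=g(U_i)+\xi_i\in\mathbb R^d,\qquad i=1,\dots,n,\tag{1.1}$$

and wish to recover the image of $g$. The curve $g:[0,1]\to\mathbb R^d$ is injective, with constant speed, length at most $1$ and reach at least $r\in[0,1]$. The law of $U_i$ is at least $c$ times the Lebesgue measure. The noise need not be centered or independent of $U_i$.

Delattre and Fischer (2024b) study this model for $r>0$ and noise in $L^{2q}$, with $E|\xi_i|^q\le m_q^q$. Apart from a variance correction, their Hausdorff bound has order $m_q^{q/(q+1)}+\log n/n$, times a factor that grows with $d$. They give no lower bound. If each coordinate carries an error of size $\sigma$, then $m_q$ has order $\sigma\sqrt d$, and the bound becomes uninformative in high dimension. This raises two questions. Which measure of the noise governs the problem, and what does the reach contribute?

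We answer both under the weaker assumption

$$E|\langle\xi_i,\theta\rangle|^q\le\sigma^q\quad\text{for every unit vector }\theta.\tag{1.2}$$

Theorems 3.1 and 3.2 give upper and lower bounds for every $q\ge1$, which match at confidence $1-1/n$. For $q=2$, the minimax error at this confidence has order

$$\frac{\log n}{n}+\sigma^{2/3}+\min\Big\{\Big(\frac{\sigma^2d}{n}\Big)^{1/4},\Big(\frac{\sigma^2d}{nr}\Big)^{1/3}\Big\}+\min\Big\{(\sigma^2d)^{1/3},\ \sigma^{1/2},\ \frac{\sigma^2d}{r^2},\ \frac{\sigma^2}{r^3}\Big\},$$

as long as this quantity is below a constant. The implied constants depend only on $c$.

For every $q$, uniformly consistent estimation as $n\to\infty$ is possible if and only if $\sigma\to0$ and $\sigma^2d/n\to0$. The observations may therefore lie arbitrarily far from the curve.

In fixed dimension, the reach has no effect on the order of the error. In high dimension it creates three regimes. For $q=2$, small $\sigma$, $d\ge\sigma^{-1/2}$ and $n\to\infty$, they are as follows.

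| Reach | Minimax error |
|---|---|
| $r\ge\sigma^{4/9}$ | $\sigma^{2/3}$ |
| $\sigma^{1/2}\le r\le\sigma^{4/9}$ | $\sigma^2/r^3$ |
| $r\le\sigma^{1/2}$ | $\sigma^{1/2}$ |

The last two regimes have a geometric cause. A curve can surround a location with many strands lying in nearly orthogonal directions. The noise can take a little mass from each strand and imitate an arc that is not there, while remaining small in every direction.

The estimator works from coarse to fine scales. At each scale it estimates local convex hulls by polytopes with as few vertices as possible. Projecting new observations onto these polytopes locates them twice as accurately, which gives access to the next scale. Theorem 3.3 applies the same construction to more general supports and to manifolds.

### 1.2 Related work

Consistency in model (1.1) under small noise is proved in Delattre and Fischer (2024a). Their estimators are length-constrained principal curves, and they also recover the length. Ours needs bounds on the geometry and the design, but no information on the noise level.

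For closed $b$-dimensional manifolds of positive reach, the noiseless minimax rate is $(\log n/n)^{2/b}$ (Genovese et al., 2012; Kim and Zhou, 2015). Divol (2021) attains it with local convex hulls. Aamari and Levrard (2019) and Puchkin and Spokoiny (2022) allow centered noise whose Euclidean norm is smaller than the reach. The distance to a measure of Chazal et al. (2011) handles arbitrary noise without a reach condition. Its guarantee depends on $E|\xi_i|^2$, and corresponds to the term $(\sigma^2d)^{1/3}$ above.

The closest high-dimensional results concern independent isotropic Gaussian noise. Shen et al. (2025) analyze local averages when $\sigma\sqrt d$ is at most of the order of the reach. Fefferman et al. (2019) use principal components to obtain an error of order $\sigma^2$, under a condition on $\sigma$ that is free of the ambient dimension. Fefferman et al. (2023) allow large noise for manifolds exposed on their convex hull, and Fefferman et al. (2026) use an estimated convex hull for denoising. These results rely on the law of the noise. By Theorem 3.2, an error of order $\sigma^2$ is impossible under (1.2) alone.

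Several of our tools are borrowed. Directional quantiles go back to Tukey (1975). Counts that are uniform over directions are central to mean estimation under moment conditions (Lugosi and Mendelson, 2019; Cherapanamjeri et al., 2022). Lemma 3.2 is a weighted version of the perceptron and sample compression arguments of Novikoff (1962) and Littlestone and Warmuth (1986). The final selection rule follows Lepski (1990). The number of strands plays a role similar to the number of components in clustering under moment conditions (Kothari et al., 2018).

### 1.3 Organization of the paper

Section 2 contains the notation and the assumptions. Section 3 defines the estimator, states the three theorems, and then proves them in order.

## 2 Notation and the model

### 2.1 Notation and definitions

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for the closed ball, $d_H$ for the Hausdorff distance, and $M\oplus\rho=\{x:d(x,M)\le\rho\}$. The letter $\theta$ always denotes a unit vector, and $\lambda$ is the Lebesgue measure on $[0,1]$. An $s$-net of a set $F$ is a subset $V\subset F$ with $F\subset V\oplus s$.

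The reach of a closed set $M$ is the supremum of the $\rho$ such that every point of $M\oplus\rho$ has a unique nearest point in $M$ (Federer, 1959). By Theorem 1 of Boissonnat et al. (2019), $\operatorname{reach}(M)\ge r>0$ if and only if

$$d_M(y,y')\le2r\arcsin\frac{|y-y'|}{2r}\quad\text{for all }y,y'\in M\text{ with }|y-y'|<2r.\tag{2.1}$$

Here $d_M$ is the shortest path distance in $M$. On the image of an injective curve, it is the arc length.

Fix $q\in[1,\infty)$ and set

$$p=q\vee2,\qquad\kappa(N)=\min\{\sqrt d,\,N^{1/p}\}\quad(N>0).$$

Constants such as $C$ and $\gamma$ may change from line to line. They depend only on $q$, $c$ and the exponent $b$ introduced below, unless stated otherwise.

### 2.2 The model

Let $n\ge2$, $d\ge1$, $\sigma>0$, $c\in(0,1)$ and $r\in[0,1]$. The class $\mathcal C_r$ consists of the models (1.1) such that:

- $g$ is injective, has constant speed and length at most $1$, and $M=\operatorname{Im}g$ has reach at least $r$;
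- the pairs $(U_i,\xi_i)$ are independent, and the law of each $U_i$ is at least $c\lambda$;
- each $\xi_i$ satisfies (1.2).

For $r=0$ there is no reach condition. Any other bound on the length reduces to $1$ by scaling.

Part of the argument holds more generally. For $b>0$, let $\mathcal S_b$ be the class of models $X_i=Y_i+\xi_i$ with independent pairs $(Y_i,\xi_i)$ and noise satisfying (1.2), in which the $Y_i$ lie in a compact set $M$ of diameter at most $1$ and

$$P\big(Y_i\in B(y,\rho)\big)\ge c\rho^b\quad\text{for all }y\in M,\ \rho\in(0,1].\tag{2.2}$$

Taking $Y_i=g(U_i)$ shows that $\mathcal C_r\subset\mathcal S_1$. For an integer $1\le b<d$ and $r\in(0,1]$, let $\mathcal M_{b,r}\subset\mathcal S_b$ be the subclass in which $M$ is a $b$-dimensional $C^2$ submanifold without boundary, of reach at least $r$.

The minimax error of a class $\mathcal P$ at confidence $1-\varepsilon$ is

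$$\mathcal R_\varepsilon(\mathcal P)=\inf\Big\{\eta>0:\text{ some estimator }\hat M\text{ satisfies }\sup_{\mathcal P}P\big(d_H(\hat M,M)>\eta\big)\le\varepsilon\Big\}.$$

## 3 Optimal estimation

### 3.1 Definition of the estimator and bounds in Hausdorff distance

**The recursion.** We describe it for any $b>0$. For curves, $b=1$. Fix an integer $K\ge0$ and put $R_k=2^{2-k}$ and $s_k=R_k/32$. Take disjoint blocks of indices $I_*,I_0,\dots,I_K$ with

$$|I_*|=2m,\qquad|I_k|=\Big\lceil\frac{8m}{c(s_k/2)^b}\Big\rceil,$$

where $m$ is the largest integer for which their total size is at most $n/3$. Reserve two more blocks $I',I''$ of size $\lfloor n/3\rfloor$, and let $m(s)=\lfloor c\lfloor n/3\rfloor(s/2)^b/8\rfloor$.

A *denoiser* is a pair $(z,T)$, where $z\in\mathbb R^d$ and $T$ maps a subset of $\mathbb R^d$ to $\mathbb R^d$. An inequality involving $T(u)$ counts as false when $T(u)$ is undefined.

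Choose $z_0$ such that, for every $\theta$, fewer than $m$ indices $i\in I_*$ satisfy $\langle X_i-z_0,\theta\rangle>2$. Let $\mathcal F_0$ consist of the single denoiser $(z_0,T\equiv z_0)$. For $k=0,\dots,K$, write $R=R_k$ and $s=s_k$, and perform the following steps. For $k=K$, perform only the first.

1. *Centers.* Say that $(z,T)\in\mathcal F_k$ *confirms* $x$ if $|x-z|\le12R$ and at least $m$ indices $i\in I_k$ satisfy $|T(X_i)-x|\le2R$. Let $Z_k$ be a maximal set of confirmed points with mutual distances greater than $6R$. For $x\in Z_k$, choose a denoiser $(z_x,T_x)$ that confirms $x$, and define the window
$$W_x=\{u:|T_x(u)-x|\le19R\}.$$

2. *Polytopes.* For $x\in Z_k$, choose a nonempty finite set $V_x\subset B(x,20R)$, of smallest cardinality, such that for every $\theta$,
$$\#\Big\{i\in I_k:X_i\in W_x,\ \langle X_i,\theta\rangle>\max_{v\in V_x}\langle v,\theta\rangle+2s\Big\}<2m.\tag{3.1}$$

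3. *Projections.* Let $T'_x$ be the projection onto $\operatorname{conv}V_x$, restricted to $\{u:|T_x(u)-x|\le16R\}$. Set $\mathcal F_{k+1}=\{(x,T'_x):x\in Z_k\}$.

**An estimator with target accuracy $\eta\in(0,1]$.** Let $h(\eta)=\eta\vee\sqrt{r\eta}$. Run the recursion with $K$ such that $h(\eta)/80<R_K\le h(\eta)/40$. If $\eta>r$, set $\hat M_\eta=Z_K$.

If $\eta\le r$, put $m_1=m(R_K)$ and $m_2=m(\eta/8)$. For each $x\in Z_K$, choose a line $\ell_x$, with orthogonal projection $\pi_x$, such that for every $\theta\perp\ell_x$,

$$\#\{i\in I':X_i\in W_x,\ \langle X_i-\pi_x(X_i),\theta\rangle>2\eta\}<2m_1.\tag{3.2}$$

Let $\hat M_\eta$ be the set of points $w$ such that, for some $x\in Z_K$,

$$\#\{i\in I'':X_i\in W_x,\ |\pi_x(X_i)-w|\le79\eta\}\ge m_2.\tag{3.3}$$

If a threshold is zero, a choice is impossible, or the result is empty, set $\hat M_\eta=\{0\}$. For fixed cardinalities all constraints are semi-algebraic, so the choices can be made measurably.

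**Selection.** Let $\eta_j=2^{-j}$ for $0\le j\le\log_2n$. Let $\hat\jmath$ be the largest $j$ such that

$$d_H(\hat M_{\eta_l},\hat M_{\eta_{l-1}})\le3\cdot157\,\eta_l\quad\text{for all }1\le l\le j.$$

The estimator is $\hat M=\hat M_{\eta_{\hat\jmath}}$. It does not depend on $\sigma$, $q$ or the confidence level.

To state the results, set

$$S=\min\Big\{\Big(\frac{\sigma^2d}{n}\Big)^{\frac q{3q+2}},\ \Big(\frac{\sigma^2d}{n}\Big)^{\frac{2q}{5q+2}}r^{-\frac{q+2}{5q+2}}\Big\},$$

$$\Psi=\min\Big\{(\sigma\sqrt d)^{\frac q{q+1}},\ \sigma^{\frac q{q+1+q/p}},\ \Big(\frac{\sigma\sqrt d}{r}\Big)^q,\ \frac{\sigma^q}{r^{q+q/p}}\Big\}.$$

The entries containing $r$ are infinite when $r=0$.

**Theorem 3.1.** *There is $C=C(q,c)$ with the following property. Let $\varepsilon\in(0,1/2]$ and*

$$\Phi=\frac{\log(n/\varepsilon)}n+\sigma^{\frac q{q+1}}+S+\Psi.$$

*If $\Phi\le1/C$, then in every model of $\mathcal C_r$, with probability at least $1-\varepsilon$,*

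$$d_H(\hat M,\operatorname{Im}g)\le C\,\Phi.$$

**Theorem 3.2.** *There is $C=C(q,c)$ such that, for every $\varepsilon\in(0,1/4)$,*

$$\mathcal R_\varepsilon(\mathcal C_r)\ge\frac1C\min\Big\{1,\ \frac{\log(1/\varepsilon)}n+\sigma^{\frac q{q+1}}+S+\Psi\Big\}.$$

For $n\ge5$ and $\varepsilon\le1/n$, the two bounds have the same order. For fixed $\varepsilon$, they differ only by the logarithm in the noiseless term. If a curve is wanted as output, choose an admissible curve whose Hausdorff distance to $\hat M$ is within $1/n$ of the infimum. This changes only the constant.

**Remark.** The dimension enters the proof of Theorem 3.1 only through the inequality $E|\xi_i|^q\le(\sigma\sqrt{2d})^q$. If $E|\xi_i|^q\le m_q^q$, we may therefore replace $d$ by $(m_q/\sigma)^2$. Taking $\sigma=m_q$ gives the order $m_q^{q/(q+1)}+\log(n/\varepsilon)/n$ of Delattre and Fischer (2024b), with no dimension factor, no reach condition and no moment of order $2q$.

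For the last theorem, define for $a>0$

$$\Theta_a=\Big(\frac{\log n}n\Big)^{1/a}+\sigma^{\frac q{q+a}}+\Big(\frac{\sigma^2d}n\Big)^{\frac q{2q+2a+aq}}.$$

**Theorem 3.3.** *Let $n\ge5$. Each of the following holds whenever its right-hand side is below a constant.*

*(i) For $b>0$, with all constants depending only on $b,c,q$,*

$$\mathcal R_{1/n}(\mathcal S_b)\asymp\Theta_b+\min\Big\{(\sigma\sqrt d)^{\frac q{q+b}},\ \sigma^{\frac q{q+b+bq/p}}\Big\}.$$

*(ii) For integers $1\le b<d$, with all constants depending only on $b,c,q,r$,*

$$\mathcal R_{1/n}(\mathcal M_{b,r})\asymp\Theta_{b/2},$$

*provided that $0<r\le1/8$ and $c\le c_b$, a constant depending only on $b$. The upper bound holds for all $r\in(0,1]$ and $c\in(0,1)$.*

### 3.2 Proof of Theorem 3.1

We use the Chernoff bounds for a sum $H$ of independent Bernoulli variables:

$$P(H\ge u)\le\exp(-8u+e^8EH),\qquad P(H\le EH/2)\le\exp(-EH/8).\tag{3.4}$$

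The first lemma controls the noise in finitely many fixed directions.

**Lemma 3.1.** *If $\xi$ satisfies (1.2), then $E|\xi|^q\le(\sigma\sqrt{2d})^q$. Moreover, for $v_1,\dots,v_N\in B(0,1)$,*

$$E\max_{j\le N}|\langle\xi,v_j\rangle|^q\le\big(\sqrt2\,\sigma\kappa(N)\big)^q.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto a subspace of dimension $D\ge1$, and let $\theta$ be uniform on the unit sphere of this subspace. Writing a Gaussian vector in polar coordinates gives $E_\theta|\langle u,\theta\rangle|\ge|\Pi u|/\sqrt{2D}$. By Jensen's inequality and Fubini's theorem, $E|\Pi\xi|^q\le(\sigma\sqrt{2D})^q$.

Apply this to $\mathbb R^d$ and to the span of the $v_j$. Bounding the maximum by the sum also gives $N\sigma^q$. The smallest of these three bounds yields the claim. □

The next lemma controls all directions at once. It allows $m$ to be much smaller than $d$, and it loses no logarithmic factor.

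**Lemma 3.2.** *There is $\gamma=\gamma(q)>0$ with the following property. Let $(\xi_i)_{i\in I}$ be independent and satisfy (1.2). Let $m\ge1$ and $s>0$ satisfy*

$$|I|\,(\sigma/s)^q(1+d/m)^{q/2}\le\gamma m.$$

*Then, with probability at least $1-e^{-m}$, for every $\theta$ fewer than $m$ indices satisfy $\langle\xi_i,\theta\rangle>s$.*

*Proof.* Set $\tau=s\sqrt m/4$. By Lemma 3.1,

$$\sum_{i\in I}E(|\xi_i|/\tau)^q\le32^{q/2}\gamma m.\tag{3.5}$$

For small $\gamma$, (3.4) shows that fewer than $m/2$ indices satisfy $|\xi_i|>\tau$, except with probability $e^{-3m}$. Suppose that this holds and that the conclusion fails for some $\theta$. Then there is a set $Q$ of at least $m/2$ indices with $|\xi_i|\le\tau$ and $\langle\xi_i,\theta\rangle>s$.

1. We replace $\theta$ by a direction determined by few of the $\xi_i$. Start from $w=0$. While some $i\in Q$ has $\langle w,\xi_i\rangle<1/2$, add $\xi_i/(2|\xi_i|^2)$ to $w$. Each update decreases $|w-\theta/s|^2$ by at least $1/(4|\xi_i|^2)$, so the process stops.

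   If index $i$ has been used $\nu_i$ times, then
$$w=w_\nu:=\sum_{i:\nu_i>0}\frac{\nu_i\xi_i}{2|\xi_i|^2},\qquad\sum_{i:\nu_i>0}\nu_i\frac{\tau^2}{|\xi_i|^2}\le\frac m4,\tag{3.6}$$
and $0<|w|\le2/s$. The support $J$ of $\nu$ has at most $m/4$ elements. Hence at least $m/4$ indices outside $J$ satisfy $\langle\xi_i,w_\nu/|w_\nu|\rangle\ge s/4$.

2. Call a deterministic $\nu\in\mathbb N^I$ *admissible* if $0<|\xi_i|\le\tau$ on its support $J$, the inequality in (3.6) holds, and $w_\nu\ne0$. Admissibility and $w_\nu$ depend only on $(\xi_i)_{i\in J}$.

   Given these variables, the number of $i\notin J$ with $\langle\xi_i,w_\nu/|w_\nu|\rangle\ge s/4$ has mean at most $4^q\gamma m$. By (3.4), it reaches $m/4$ with probability at most $\exp(-2m+C\gamma m)$.

3. Since $(e^x-1)^{-1}\le Cx^{-q/2}$ for $x\ge1$, independence and (3.5) give
$$\sum_\nu P(\nu\text{ admissible})\le e^{m/4}\prod_{i\in I}\Big(1+E\Big[\mathbf 1_{\{0<|\xi_i|\le\tau\}}\sum_{l\ge1}e^{-l\tau^2/|\xi_i|^2}\Big]\Big)\le e^{m/4+C\gamma m}.$$

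For small $\gamma$, the total failure probability is at most $e^{-3m}+e^{-3m/2}\le e^{-m}$. □

**Lemma 3.3.** *Assume (2.2). Let $m\ge1$, $s\in(0,1]$ and $|I|c(s/2)^b\ge8m$. With probability at least $1-2^b|I|e^{-m}$, every ball $B(y,s)$ with $y\in M$ contains $Y_i$ for at least $4m$ indices $i\in I$.*

*Proof.* Take a maximal subset of $M$ with mutual distances greater than $s/2$. By (2.2), it has at most $1/(c(s/4)^b)\le2^b|I|$ points. Apply the second bound in (3.4) to the balls of radius $s/2$ around them. Each $B(y,s)$ contains one of these balls. □

We can now analyze the recursion. Let $N_k$ be the smallest integer such that every nonempty set $M\cap B(x,20R_k)$ has an $s_k$-net with at most $N_k$ points. Put

$$\beta=\sum_{k<K}\Big(\frac{\sigma\kappa(N_k)}{R_k}\Big)^q.$$

**Proposition 3.1.** *There is $A_0=A_0(b,c,q)$ with the following property. Consider a model of $\mathcal S_b$, let $\varepsilon\in(0,1/2]$, and suppose that*

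$$nR_K^b\ge A_0\log\frac n\varepsilon,\qquad\beta+\Big(\frac\sigma{R_K}\Big)^q\Big(1+\frac d{nR_K^b}\Big)^{q/2}\le\frac{R_K^b}{A_0}.\tag{3.7}$$

*Then, with probability at least $1-\varepsilon$, the recursion can be carried out and:*

- *$|Z_K|\le n$, $Z_K\subset M\oplus3R_K$ and $M\subset Z_K\oplus6R_K$;*
- *each $x\in Z_K$ has an exceptional set $E_x\subset\mathbb R^d$, determined by the blocks $I_*,I_0,\dots,I_K$ and of measure at most $C\beta$ under the law of each $\xi_i$, such that for $y\in M$ and $\xi\notin E_x$,*

$$|y-x|\le18R_K\ \Longrightarrow\ y+\xi\in W_x\ \Longrightarrow\ |y-x|\le20R_K.\tag{3.8}$$

*Proof.* For large $A_0$, we have $m\asymp nR_K^b$ and $|I_k|\le Cm/R_K^b$. Thus Lemma 3.2 applies to $I_k$ with $s=s_k$, and to $I_*$ with $s=s_0$. We prove the following by induction on $k$.

(a) We have $|\mathcal F_k|\le n$. Each $y\in M$ is within $12R_k$ of $z$ for some $(z,T)\in\mathcal F_k$.

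(b) Each $(z,T)\in\mathcal F_k$ has a set $E_T$, determined by the blocks preceding $I_k$, whose measure under the law of each $\xi_i$ is at most
$$(640\sqrt2)^q\sum_{j<k}(\sigma\kappa(N_j)/R_j)^q.$$

(c) Let $y\in M$ and $\xi\notin E_T$. Then $T(y+\xi)$ is defined if $|y-z|\le30R_k$. Whenever it is defined, $|T(y+\xi)-y|\le R_k$.

*1. Initialization.* On the event of Lemma 3.2 for $I_*$, any point of $M$ is a possible choice of $z_0$. For the chosen $z_0$ and any $\theta$, some $i\in I_*$ satisfies both $\langle X_i-z_0,\theta\rangle\le2$ and $\langle\xi_i,\theta\rangle\ge-1$. Since $\operatorname{diam}M\le1$, we get $M\subset B(z_0,4)$. This proves (a)–(c) for $k=0$, with $E_T=\emptyset$.

*2. The event used at level $k$.* Assume (a)–(c), condition on the earlier blocks, and write $R=R_k$, $s=s_k$. By (3.4), (3.7) and Lemmas 3.2 and 3.3, the following hold in $I_k$, except with probability $Cne^{-m}$:

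- for each $(z,T)\in\mathcal F_k$, fewer than $m$ indices have $\xi_i\in E_T$;
- for each $\theta$, fewer than $m$ indices have $\langle\xi_i,\theta\rangle>s$;
- for each $y\in M$, at least $4m$ indices have $|Y_i-y|\le s$.

We work on this event.

*3. Centers.* Each $y\in M$ is confirmed by the denoiser given by (a). Indeed, at least $3m$ indices satisfy $|T(X_i)-y|\le R+s$. Maximality of $Z_k$ then gives $M\subset Z_k\oplus6R$.

Conversely, if $(z,T)$ confirms $x$, one of the $m$ indices involved has $\xi_i\notin E_T$, and so $|Y_i-x|\le3R$. Distinct points of $Z_k$ give distinct indices, hence $|Z_k|\le n$. This proves (a) at the next level. Since $|x-z_x|\le12R$, property (c) gives (3.8) at level $k$, with $E_x=E_{T_x}$.

*4. Polytopes.* Any $s$-net of $M\cap B(x,20R)$ satisfies (3.1). Indeed, by (3.8), an index counted there must have $\xi_i\in E_x$ or $\langle\xi_i,\theta\rangle>s$. Therefore $V_x$ exists and $|V_x|\le N_k$.

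Now fix $y\in M\cap B(x,17R)$ and $\theta$. More than $2m$ indices satisfy $|Y_i-y|\le s$, $\xi_i\notin E_x$ and $\langle\xi_i,\theta\rangle\ge-s$. All of them have $X_i\in W_x$, and at least one is not counted in (3.1). Hence $\langle y,\theta\rangle\le\max_{v\in V_x}\langle v,\theta\rangle+4s$. As $\theta$ is arbitrary,

$$M\cap B(x,17R)\subset(\operatorname{conv}V_x)\oplus4s.\tag{3.9}$$

*5. Projections.* Set

$$E_{T'_x}=E_x\cup\Big\{\xi:\max_{v\in V_x}|\langle\xi,v-x\rangle|>sR\Big\}.$$

Lemma 3.1 and Markov's inequality give (b) at the next level.

Let $y\in M$ and $\xi\notin E_{T'_x}$. If $|y-x|\le30R_{k+1}=15R$, then $|T_x(y+\xi)-x|\le16R$, so $T'_x(y+\xi)$ is defined. Whenever it is defined, $|y-x|\le17R$ and (3.9) applies. The projection $\pi$ onto the convex set $\operatorname{conv}V_x$ satisfies

$$|\pi(y+\xi)-\pi(y)|^2\le\langle\xi,\pi(y+\xi)-\pi(y)\rangle\le2sR.$$

Thus $|T'_x(y+\xi)-y|\le4s+\sqrt{2sR}\le R/2$, which is (c).

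There are at most $n$ levels, so the total failure probability is at most $Cn^2e^{-m}\le\varepsilon$. □

The next lemma contains the facts on the reach of curves that we need. Part (ii) is used for the lower bound.

**Lemma 3.4.** *(i) Let $g$ be as in $\mathcal C_r$, let $0<40R\le r$, and suppose that $B(x,20R)$ meets $M$. Let $J$ be the smallest interval containing $g^{-1}(B(x,20R))$, and let $\bar g$ be the affine map that agrees with $g$ at the ends of $J$. Then $g(J)$ has length at most $45R$, and $|g-\bar g|\le800R^2/r$ on $J$.*

*(ii) Let $\Gamma$ be a unit speed curve on a compact interval, with $(1/\rho)$-Lipschitz derivative. Suppose that $|\Gamma(u)-\Gamma(u')|\ge a\min(|u-u'|,\rho)$ for all $u,u'$, where $0<a\le1$. Then its image has reach at least $a\rho/2$.*

*Proof.* (i) Let $\Delta\le40R$ be the chord length of $g(J)$, and $\Lambda$ its arc length. By (2.1), $\Lambda\le\Delta+\Delta^3/(8r^2)\le45R$. Write $J=[u_0,u_1]$ and $u=(1-t)u_0+tu_1$. Since the speed is constant,

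$$\begin{aligned}|g(u)-\bar g(u)|^2&=(1-t)|g(u)-g(u_0)|^2+t|g(u)-g(u_1)|^2-t(1-t)\Delta^2\\&\le t(1-t)(\Lambda^2-\Delta^2)\le\Delta^4/(4r^2).\end{aligned}$$

(ii) A chord of length $\Delta<a\rho$ subtends an arc of length $\Lambda<\rho$. Projecting this arc onto its tangent at the midpoint gives $\Delta\ge2\rho\sin(\Lambda/(2\rho))$. Since $t\mapsto2t\arcsin(\Delta/(2t))$ is nonincreasing, (2.1) holds with $r=a\rho/2$. □

We finally describe $S$ and $\Psi$ in the form used by both proofs. First,

$$S\,h(S)^{1/q+1/2}=\sigma\sqrt{d/n}.\tag{3.10}$$

Second, let $f(\rho)=(\sigma\kappa(1/\rho)/\rho)^q$, with $f(0)=\infty$. This function is decreasing. If $\rho_*$ denotes its fixed point, then

$$\Psi=\rho_*\wedge f(r).\tag{3.11}$$

*End of the proof of Theorem 3.1.* Let $A$ be a large constant, and suppose that $A\Phi\le\eta\le1$. We first show that

$$P\big(d_H(\hat M_\eta,M)>157\eta\big)\le\varepsilon/n.\tag{3.12}$$

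Write $h=h(\eta)$ and $R=R_K$. Then $R\asymp h$ and $R\ge\eta/80$.

*1. The conditions of Proposition 3.1.* From $\eta\ge A\sigma^{q/(q+1)}$, $\eta\ge AS$ and (3.10), we obtain

$$(\sigma/\eta)^q\le\eta/A,\qquad(\sigma/\eta)^q\big(1+d/(nh)\big)^{q/2}\le Ch/A.\tag{3.13}$$

Since $\eta>\Psi$, (3.11) gives $f(\eta\vee r)\le\Psi\le\eta/A$.

We always have $N_k\le C/R_k$, and Lemma 3.4 gives $N_k\le C$ when $40R_k\le r$. Summing the geometric series in these two ranges yields

$$\beta\le C(\sigma/\eta)^q+Cf(\eta\vee r)\le C\eta/A.\tag{3.14}$$

For large $A$, Proposition 3.1 therefore applies with failure probability $\varepsilon/(2n)$. This proves (3.12) when $\eta>r$.

*2. The lines.* Suppose that $\eta\le r$. Condition on the blocks used in the recursion, and assume the conclusions of Proposition 3.1. Fix $x\in Z_K$ and take $J$ and $\bar g$ from Lemma 3.4. Then $|g-\bar g|\le\eta$ on $J$.

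Let $J'$ be a connected component of $g^{-1}(B(x,18R))$ that meets $g^{-1}(B(x,3R))$. Either $J'=[0,1]$, or $g(J')$ has length at least $15R$. In both cases, $|J'|\ge15R$ and $|J'|\ge|J|/3$.

By (3.4), (3.13), (3.14) and Lemma 3.2, the following hold in $I'$ for all $x$ and $\theta$, except with probability $Cne^{-m_1}$:

- fewer than $m_1$ indices have $\xi_i\in E_x$;
- fewer than $m_1$ indices have $\langle\xi_i,\theta\rangle>\eta$;
- each of the two outer thirds of $J'$ contains at least $4m_1$ of the $U_i$.

By (3.8) and the first two properties, the line containing $\bar g(J)$ satisfies (3.2). So $\ell_x$ exists.

For the chosen line and $\theta\perp\ell_x$, consider the affine function $\psi(u)=\langle\bar g(u)-\pi_x(\bar g(u)),\theta\rangle$. Each outer third contains some $U_i$ with $X_i\in W_x$ and $\langle\xi_i,\theta\rangle\ge-\eta$ whose index is not counted in (3.2). At this point $\psi(U_i)\le4\eta$.

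Applying the same argument to $-\theta$ and using continuity, we find a point in each outer third where $|\psi|\le4\eta$. These two points are at least $|J|/9$ apart, so $|\psi|\le76\eta$ on $J$. Consequently,

$$M\cap B(x,20R)\subset\ell_x\oplus77\eta.\tag{3.15}$$

*3. The final count.* Condition also on $I'$. Let $e_x$ be a unit vector along $\ell_x$, and set $E'_x=E_x\cup\{\xi:|\langle\xi,e_x\rangle|>\eta\}$. By (3.13) and (3.14), this set has measure at most $C\eta/A$ under each noise law.

Except with probability $Cne^{-m_2}$, two properties hold in $I''$. For each $x$, fewer than $m_2$ indices have $\xi_i\in E'_x$. For each $y\in M$, at least $4m_2$ indices have $|Y_i-y|\le\eta/8$.

If $\xi_i\notin E'_x$ and $X_i\in W_x$, then (3.8) and (3.15) give $|\pi_x(X_i)-Y_i|\le78\eta$. Every $w$ satisfying (3.3) is therefore within $157\eta$ of $M$.

Conversely, let $y\in M$ and choose $x\in Z_K$ with $|y-x|\le6R$. Since $\eta/8\le10R$, at least $3m_2$ indices have $|Y_i-y|\le\eta/8$, $\xi_i\notin E'_x$ and $X_i\in W_x$. Hence $y\in\hat M_\eta$. Both $m_1$ and $m_2$ are at least $(A/C)\log(n/\varepsilon)$, so (3.12) follows for large $A$.

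*4. Selection.* Assume that $A\Phi\le1$, and let $j$ be the largest index with $\eta_j\ge A\Phi$. With probability at least $1-\varepsilon$, we have $d_H(\hat M_{\eta_l},M)\le157\eta_l$ for all $l\le j$. On this event $\hat\jmath\ge j$, and

$$d_H(\hat M,M)\le157\eta_j+3\cdot157\sum_{l>j}\eta_l\le8\cdot157\,A\Phi.\qquad\square$$

### 3.3 Proof of Theorem 3.2

The first three terms come from local deformations, which we treat together. Call the law of a signal $Y$ *admissible* for a class $\mathcal P$ if it satisfies the support and design conditions of that class. All models in this section are i.i.d.

**Lemma 3.5.** *Let $\varepsilon<1/4$ and $D\ge1$. Suppose that admissible signals $Y_\omega$, with supports $M_\omega$, are defined on one probability space for $\omega$ in the unit ball of $\mathbb R^D$. Assume that*

$$|Y_\omega-Y_{\omega'}|\le2\eta\mathbf 1_F,\qquad P(F)\le\alpha\le1/2,$$

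*and that $d_H(M_\omega,M_{\omega'})\ge\delta$ whenever $|\omega-\omega'|\ge1/2$. Then $\mathcal R_\varepsilon(\mathcal P)\ge\delta/2$ under any one of the conditions*

$$\alpha\le\frac{\log(1/\varepsilon)}{4n},\qquad2\eta\alpha^{1/q}\le\sigma,\qquad\eta\alpha^{1/q+1/2}\le\gamma_0\sigma\sqrt{D/n},$$

*where $\gamma_0>0$ depends only on $q$.*

*Proof.* An estimator with error below $\delta/2$ distinguishes between parameters at distance at least $1/2$. Fix two such parameters $\omega,\omega'$.

Under the first condition, use no noise. The two samples coincide with probability at least $(1-\alpha)^n\ge\sqrt\varepsilon>2\varepsilon$.

Under the second condition, $Y_\omega-Y_{\omega'}$ satisfies (1.2). The observation $Y_\omega$ is then compatible with both supports.

Under the third condition, suppose first that $D\le3$. If the first condition fails, then $n\alpha\ge1/3$, and the second holds for $\gamma_0\le1/6$.

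Now let $D\ge4$. Use the noise $t\mathbf 1_FG$, where $G$ is an independent standard Gaussian vector and $t=\sigma\alpha^{-1/q}/\|G_1\|_{L^q}$. It satisfies (1.2). The Kullback–Leibler divergence between any two sample laws is at most $2n\alpha\eta^2/t^2\le C\gamma_0^2D$. By comparison of volumes, there are at least $2^D$ parameters with mutual distances at least $1/2$. Fano's inequality bounds the largest error probability from below by

$$1-\frac{C\gamma_0^2D+\log2}{D\log2}\ge\frac12$$

for small $\gamma_0$. □

The term $\Psi$ requires many nearly orthogonal vectors with small directional moments.

**Lemma 3.6.** *Let $D\ge D_0(q)$ and $N=\lceil D^{p/2}\rceil$. There are unit vectors $v_1,\dots,v_{N+1}\in\mathbb R^D$ with $|\langle v_j,v_l\rangle|\le1/4$ for $j\ne l$, and*

$$\sup_\theta\frac1N\sum_{j=1}^N|\langle v_j,\theta\rangle|^q\le CD^{-q/2}.$$

*Proof.* Take $v_j=G_j/|G_j|$, with independent standard Gaussian vectors $G_j$. Since $N$ is polynomial in $D$, the bounds $|G_j|\ge\sqrt D/2$ and $|\langle v_j,v_l\rangle|\le1/4$ hold simultaneously with probability tending to $1$ as $D\to\infty$.

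For $p\ge2$, Chevet's inequality (Vershynin, 2018, Section 8.7) gives

$$E\sup_\theta\Big(\sum_{j\le N}|\langle G_j,\theta\rangle|^p\Big)^{1/p}\le C(\sqrt D+N^{1/p})\le C\sqrt D.$$

By Markov's inequality, some realization also has $\sup_\theta\sum_{j\le N}|\langle v_j,\theta\rangle|^p\le C$. Since $q\le p$, Jensen's inequality concludes the proof. □

*End of the proof of Theorem 3.2.* It suffices to treat each term separately.

*1. Moving an endpoint.* Let $U$ be uniform on $[0,1]$ and $\eta\le\min(1/2,1-c)$. For $\omega\in[-1,1]$, set

$$Y_\omega=\max\{U,\eta(1+\omega)/2\}\,e_1.$$

The support is a segment, and the normalized arc length of $Y_\omega$ has law at least $(1-\eta)\lambda\ge c\lambda$. Apply Lemma 3.5 with $D=1$, $\alpha=\eta$ and $\delta=\eta/4$. This gives the terms $\log(1/\varepsilon)/n$ and $\sigma^{q/(q+1)}$. For $d=1$ it also gives $S$.

*2. Bending in an unknown direction.* Let $d\ge2$, $l=h(S\wedge1)/4$ and $\eta=\gamma(S\wedge1)$, with $\gamma$ small. For $U$ uniform on $[0,1/2]$ and $\omega$ in the unit ball of $\mathbb R^{d-1}$, set

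$$Y_\omega=\big(U,\ \eta(1-U/l)_+^2\,\omega\big).$$

The support is a graph with slope at most $8\gamma$ and curvature at most $32\gamma/r$. Its length is at most $1$. When $r>0$, its reach is at least $r$ by Lemma 3.4(ii), with $\rho=4r$ and $a=1/2$. The normalized arc length has density at least $(1+64\gamma^2)^{-1/2}\ge c$.

The endpoint $(0,\eta\omega)$ is at distance at least $\eta|\omega-\omega'|/\sqrt2$ from $M_{\omega'}$. We may thus take $\delta=\eta/3$, $\alpha=2l$ and $D=d-1$. By (3.10), the third condition of Lemma 3.5 holds. This gives the term $S$.

*3. A curve with many strands.* Let $\rho=(\rho_*\wedge1)\vee r$. By (3.11),

$$\rho\wedge f(\rho)\ge\Psi\wedge1.$$

Put $D=\lfloor\gamma_1\kappa(1/\rho)^2\rfloor$, where $\gamma_1\le1/2$ is a small absolute constant. If $D<D_0\vee3$, then $\kappa(1/\rho)\le C$. In this case $\rho\wedge f(\rho)\le C\sigma^{q/(q+1)}$, which step 1 covers.

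Otherwise $D+3\le d$, and we work in $\mathbb R^2\times\mathbb R^D\times\mathbb R$. Take the vectors of Lemma 3.6 in the middle factor, and note that $N+1\le3\gamma_1/\rho$. Let $e$ be the unit vector of the last factor, and set

$$v_0=0,\qquad w_j=v_{j\wedge(N+1)}+(j-N)_+\,e\quad(j\ge0).$$

Fix a smooth $\chi:[0,2\pi]\to[0,1]$, equal to $0$ on $[0,1]$ and to $1$ near $2\pi$. Define

$$w(2\pi j+t)=(1-\chi(t))w_j+\chi(t)w_{j+1}\quad(0\le t<2\pi),$$

$$\Gamma(t)=(\cos t,\sin t,w(t))\quad(t\ge0).$$

We have $1\le|\Gamma'|\le C$ and $|\Gamma''|\le C$, with an absolute constant.

Distinct turns of $\Gamma$ are separated. For $j<l$ and $\chi=\chi(t)$,

$$w(2\pi l+t)-w(2\pi j+t)=(1-\chi)(w_l-w_j)+\chi(w_{l+1}-w_{j+1}).$$

If $l>N$, the component along $e$ is at least $1$. If $l\le N$, the component in $\mathbb R^D$ is a combination of at most four of $v_1,\dots,v_{N+1}$. The coefficient of $v_{l+1}$ is $\chi$, and that of $v_l$ is $1-\chi$ or $1-2\chi$, so one of them is at least $1/3$. The Gram matrix of these vectors has eigenvalues at least $1/4$. In both cases, the displayed difference has norm at least $1/6$.

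For $t\le t'$, write $t'-t=2\pi l+u$ with $l\ge0$ and $|u|\le\pi$. The first two coordinates give $|\Gamma(t')-\Gamma(t)|\ge2|u|/\pi$. If $l\ge1$, the others give $|\Gamma(t')-\Gamma(t)|\ge1/6-C|u|$. Hence

$$|\Gamma(t')-\Gamma(t)|\ge C^{-1}\min(1,|t'-t|).\tag{3.16}$$

By Lemma 3.4(ii), every subarc of $\Gamma$ has reach at least an absolute constant $a_0\in(0,1]$.

*4. Imitating an arc.* Let $g_1$ be the initial arc of length $1$ of $(\rho/a_0)\Gamma$, parameterized at unit speed. For small $\gamma_1$, it contains the first $N+1$ turns. Put $\eta=\gamma(\rho\wedge f(\rho))$ with $\gamma\le1-c$. Let $g_0$ be the restriction of $g_1$ to $[\eta,1]$, reparameterized on $[0,1]$. Both curves are injective and have reach at least $\rho\ge r$. By (3.16),

$$d_H(\operatorname{Im}g_0,\operatorname{Im}g_1)\ge\eta/C.$$

Let $X=g_1(U)$, with $U$ uniform on $[0,1]$. This is a noiseless observation of $g_1$. Let $\iota$ be uniform on $\{1,\dots,N\}$ and independent of $U$, and set

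$$Y=X+\mathbf 1_{\{U<\eta\}}\frac\rho{a_0}v_\iota,\qquad\xi=X-Y.$$

If $U<\eta$, then $X=(\rho/a_0)\Gamma(t)$ for some $t\le1$, and $Y=(\rho/a_0)\Gamma(t+2\pi\iota)$. Thus $Y$ always lies on $g_0$. Its parameter has law at least $(1-\eta)\lambda\ge c\lambda$. By Lemma 3.6,

$$\sup_\theta E|\langle\xi,\theta\rangle|^q\le C\eta\rho^qD^{-q/2}\le C\sigma^q\eta/f(\rho)\le\sigma^q$$

for small $\gamma$. The same observation is therefore compatible with both curves, and $\mathcal R_\varepsilon(\mathcal C_r)\ge(\Psi\wedge1)/C$. □

### 3.4 Proof of Theorem 3.3

*1. Upper bound in (i).* Denote by $\rho_b$ the minimum in the statement. It solves $\rho^{1+b/q}=\sigma\kappa(\rho^{-b})$. Choose $R_K$ within a factor $2$ of $A(\Theta_b+\rho_b)$, with $A$ large. By (2.2), $N_k\le CR_k^{-b}$, and so

$$\beta\le C\big(\sigma\kappa(R_K^{-b})/R_K\big)^q\le CR_K^b/A.$$

The other conditions in (3.7) follow from $R_K\ge A\Theta_b/2$. Proposition 3.1 gives $d_H(Z_K,M)\le6R_K$ with probability at least $1-1/n$.

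*2. Lower bound in (i).* Take $Y_\omega=\eta\omega\mathbf 1_F$, with $P(F)=\eta^b\le1/2$. These signals satisfy (2.2). Lemma 3.5, with $D=d$ and $\delta=\eta/4$, gives the three terms of $\Theta_b$.

Next let $\rho=\gamma\rho_b$ and $D=\lfloor\gamma_1\kappa(\rho^{-b})^2\rfloor$, where first $\gamma_1$ and then $\gamma$ are chosen small. If $D<D_0$, then $\rho\le C\sigma^{q/(q+b)}$, which is already covered.

Otherwise, take the vectors of Lemma 3.6. Then $N\le2\gamma_1\rho^{-b}$. Let $Y$ be uniform on $\{\rho v_1,\dots,\rho v_N\}$. Let $X=0$ on an independent event of probability $(2\rho)^b$, and $X=Y$ elsewhere.

Both laws have supports of diameter at most $2\rho$ and atoms of mass at least $(2\rho)^b$, so both satisfy (2.2). Their supports are at Hausdorff distance $\rho$. Finally,

$$\sup_\theta E|\langle X-Y,\theta\rangle|^q\le C\rho^{b+q}D^{-q/2}\le\sigma^q.$$

Thus $X$ is compatible with both supports, which gives the term $\rho_b$.

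*3. Upper bound in (ii).* Constants may now depend on $r$. We use two standard facts on a closed $C^2$ submanifold of reach at least $r$, with tangent spaces $\operatorname{Tan}_y$. First,

$$d(y'-y,\operatorname{Tan}_y)\le|y'-y|^2/(2r)\qquad(y,y'\in M)\tag{3.17}$$

(Federer, 1959, Theorem 4.18). Second, unit speed geodesics have acceleration at most $1/r$ (Niyogi et al., 2008, Proposition 6.1).

By (3.17), $M\cap B(x,20R_k)$ lies within $800R_k^2/r$ of a $b$-dimensional disk of radius $40R_k$. This gives $N_k\le C$ for $R_k\le10^{-6}r$. At the other scales, $N_k\le CR_k^{-b}\le C$. Hence $\beta\le C(\sigma/R_K)^q$.

Let $\eta=A\Theta_{b/2}\le r$, and choose $R=R_K\in(\sqrt{r\eta}/200,\sqrt{r\eta}/100]$. By taking $A$ large, we can make both

$$\frac{\log n}{nR^b}\qquad\text{and}\qquad R^{-b}\Big(\frac\sigma\eta\Big)^q\Big(1+\frac d{nR^b}\Big)^{q/2}$$

as small as we wish. Put $m_1=m(R)$. With probability at least $1-1/n$, the conclusions of Proposition 3.1 hold, together with the following properties of $I'$:

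- for each $x\in Z_K$, fewer than $m_1$ indices have $\xi_i\in E_x$;
- for each $\theta$, fewer than $m_1$ indices have $\langle\xi_i,\theta\rangle>\eta$;
- for each $y\in M$, at least $4m_1$ indices have $|Y_i-y|\le R$.

Estimate $M$ by the set of points $w$ for which there is $x\in Z_K$ such that, for every $\theta$,

$$\#\{i\in I':X_i\in W_x,\ \langle X_i-w,\theta\rangle\ge-2\eta\}\ge2m_1.$$

For such a point $w$ and any $\theta$, some $Y_i\in M\cap B(x,20R)$ satisfies $\langle Y_i-w,\theta\rangle\ge-3\eta$. So $w$ is within $3\eta$ of a point $w'\in\operatorname{conv}(M\cap B(x,20R))$. Let $y$ be a nearest point to $w'$ in $M$. Then $w'-y$ is normal at $y$, and $M\cap B(x,20R)\subset B(y,80R)$. By (3.17) and convexity, $|w'-y|\le(80R)^2/(2r)\le\eta$. Thus $d(w,M)\le4\eta$.

Conversely, let $y\in M$, choose $x\in Z_K$ within $6R$ of $y$, and fix $\theta$. Choose a unit vector $e\in\operatorname{Tan}_y$ such that the tangential part of $\theta$ is a nonnegative multiple of $e$. Follow the geodesic from $y$ in direction $e$ for time $2R$. Its endpoint $y'$ satisfies $|y'-y-2Re|\le R$.

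Every $y''\in M\cap B(y',R)$ then has $\langle y''-y,e\rangle\ge0$ and $|y''-y|\le3R$. By (3.17), $\langle y''-y,\theta\rangle\ge-\eta$. The three properties above and (3.8) now show that $y$ belongs to the estimator. Its Hausdorff error is at most $4\eta$.

*4. Lower bound in (ii).* Let $Y$ be uniform on a $b$-dimensional sphere $M_0$ of radius $1/4$, and fix $y_0\in M_0$. Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $\omega$ in the unit ball of the normal space at $y_0$, set

$$F_\omega(y)=y+\eta\,\varphi(|y-y_0|/l)\,\omega,\qquad Y_\omega=F_\omega(Y),\qquad\eta=\gamma l^2,$$

with $l$ and $\gamma$ small. Both $F_\omega-\mathrm{id}$ and its differential are $C\gamma$-Lipschitz, uniformly in $d$.

If a diffeomorphism of $\mathbb R^d$, its inverse and its differential have Lipschitz constants $L_1,L_2,L_3$, then it maps a set of reach $t$ to a set of reach at least $[(L_1/t+L_3)L_2^2]^{-1}$ (Federer, 1959, Theorem 4.19). Hence $M_\omega=F_\omega(M_0)$ has reach at least $1/8$. Since $F_\omega$ is $2$-Lipschitz, $M_\omega$ has diameter at most $1$, and (2.2) holds with a constant $c_b$.

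Let $|\omega-\omega'|\ge1/2$ and $y\in M_0$. We claim that $|F_{\omega'}(y)-F_\omega(y_0)|\ge\eta/16$. If $|y-y_0|\le\eta/8$ or $|y-y_0|\ge3\eta$, this follows from the triangle inequality. In the remaining case, it follows by projecting onto $\operatorname{Tan}_{y_0}$.

Lemma 3.5 therefore applies with $\delta=\eta/16$, $\alpha=C\eta^{b/2}$ and $D=d-b\ge d/(b+1)$. Its three conditions give the three terms of $\Theta_{b/2}$. □
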